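\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\bm}{\boldsymbol}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cd}{\xrightarrow{d}}
\newcommand{\cp}{\xrightarrow{p}}
\newcommand{\bmv}{\bm\varepsilon}
\newcommand{\Om}{\bm\Omega}
\newcommand{\bS}{\bm\Sigma}
\newcommand{\bXi}{\bm\Xi}
\newcommand{\A}{\mathbf A}
\newcommand{\G}{\bm G}
\newcommand{\K}{\bm K}
\newcommand{\N}{\bm N}
\newcommand{\U}{\bm U}
\newcommand{\V}{\bm V}
\newcommand{\W}{\bm W}
\newcommand{\X}{\bm X}
\newcommand{\Y}{\bm Y}

\title{\bf A Simple Proof of Asymptotic Normality for the Spatial-sign White Noise Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the spatial-sign white noise statistic of \citet{zcw} is asymptotically normal under the null hypothesis. The statistic is a quadratic form in the pairwise inner products of the signs, and we show that these inner products may be replaced by independent normal variables. The proof uses only the first of the two original assumptions on the covariance matrix, and it allows any number of lags.
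\end{abstract}

\noindent{\it Keywords:} High-dimensional data, Lindeberg's method, Spatial sign, White noise test

\section{Introduction}
This paper concerns tests for serial correlation in a time series whose dimension $p$ may exceed its length $n$. Classical portmanteau tests, such as that of \citet{hosking}, are calibrated for fixed $p$. For large $p$, \citet{cyz} developed a max-type test, while \citet{llyy} and \citet{flm} developed sum-type tests under the independent component model. \citet{chll} dispense with that model for a fixed number of lags, assuming bounded eigenvalues and a fourth moment bound on the inner products.

Spatial signs protect such tests against heavy tails. \citet{pv} studied a sign portmanteau statistic for spherical directions. The main theorem of \citet[Theorem 1]{zcw} gives its normal null limit for elliptical distributions; see also the account in \citet[Section 4.7.4]{feng}. Their proof applies the martingale central limit theorem in time. It must therefore show that the sum of the conditional variances concentrates, and bound the fourth moments of the increments. Written in full, these are computations with products of up to eight inner products, whose time indices overlap in many ways, within and across lags. The moment bounds for signs that they require are taken from Lemma 1 of \citet{wpl}.

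We argue along the coordinates instead. The statistic is a quadratic form in the off-diagonal entries of a Gram matrix. We first replace the signs by normal vectors. The Gram matrix is then a sum of $p$ independent pieces, which we exchange one at a time for matrices with independent normal entries. What is left is a weighted sum of independent $\chi_1^2$ variables. Conditional variances cancel exactly in each exchange, so their concentration is never needed. Overlapping time indices are handled by one symmetry argument. The only limit theorem used is Lyapunov's, and no result on spatial signs is quoted.

The exchange method is due to \citet{lind}; see \citet{rotar} and \citet{chat} for nonlinear statistics. The closest results to our exchange step are the invariance principle of \citet{xzw} for squared norms of sums of independent vectors, and that of \citet{zf}, who exchange observations in the one-sample spatial-sign statistic. The view of an off-diagonal Gram matrix as a sum over coordinates with a Gaussian limit appears in \citet{bg}. They approximate the whole matrix, which needs $p\gg n^3$. We approximate a single quadratic form, which needs no relation between $n$ and $p$.

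Section 2 recalls the test and states the theorem, and Section 3 contains the proofs. The test itself is unchanged, so we refer to \citet{zcw} for simulations. Their power calculation under a moving average alternative is not revisited here.

\section{Test Procedure}
We observe $\bmv_1,\dots,\bmv_n\in\mathbb R^p$ and wish to test whether they form a white noise. Write $\U_t=\bmv_t/\|\bmv_t\|$ for the spatial sign, with $\U_t=\bm 0$ if $\bmv_t=\bm 0$, and let $\Om=E(\U_t\U_t^\top)$. With $H$ lags, the statistic of \citet{zcw} and its asymptotic variance are
\[
T_S=\sum_{h=1}^H\frac1{n-h}\sum_{h<s<t\le n}\U_{s-h}^\top\U_{t-h}\,\U_s^\top\U_t,
\qquad \sigma_S^2=\frac H2\tr^2(\Om^2).
\]
Limits are taken as $n\to\infty$, and both $p$ and the distribution may depend on $n$. Their theorem asserts that $T_S/\sigma_S\cd N(0,1)$ under two conditions.
\begin{itemize}
\item[(C1)] The $\bmv_t$ are i.i.d.\ with an elliptical density $\det(\bXi)^{-1/2}g(\|\bXi^{-1/2}\bmv\|)$, where $\bXi$ is positive definite.
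\item[(C2)] The covariance matrix $\bS$ of $\bmv_t$ satisfies
\[
\tr(\bS^4)=o(\tr^2(\bS^2)),\qquad
\frac{\tr^4(\bS)}{\tr^2(\bS^2)}\exp\Big\{-\frac{\tr^2(\bS)}{128\,p\,\lambda_{\max}^2(\bS)}\Big\}\to0 .
\]
\end{itemize}
Since $\bS$ is a positive multiple of $\bXi$, Condition (C2) implies the following one, which does not require $\bmv_t$ to have any moments.
\begin{itemize}
\item[(C2$'$)] $\tr(\bXi^4)=o(\tr^2(\bXi^2))$.
\end{itemize}

\begin{theorem}\label{th1}
Assume (C1) and (C2$'$), and let $1\le H\le n-2$ be fixed or vary with $n$. Then $T_S/\sigma_S\cd N(0,1)$.
\end{theorem}

This contains Theorem 1 of \citet{zcw}. Condition (C2$'$) is strictly weaker than (C2). For example, it holds when $\bS$ has $\lfloor\sqrt p\rfloor$ eigenvalues equal to $1$ and the rest equal to $1/p$, with $p\to\infty$, whereas the second expression in (C2) is then of order $p$.

In practice $\sigma_S$ is replaced by
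\[
\hat\sigma_S=\sqrt{\frac H2}\,\binom n2^{-1}\sum_{1\le s<t\le n}(\U_s^\top\U_t)^2 .
\]
The proof of Theorem \ref{th1} also justifies this replacement.

\begin{corollary}\label{cor1}
Under the assumptions of Theorem \ref{th1}, $T_S/\hat\sigma_S\cd N(0,1)$.
\end{corollary}

\section{Appendix}
\subsection{Proof of Theorem \ref{th1}}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

By (C1), $\U_t$ is distributed as the sign of a $N(\bm 0,\bXi)$ vector. Rotating or rescaling $\bXi$ affects neither (C2$'$) nor the law of $T_S/\sigma_S$. So we may take $\bXi=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$ with $\sum_j\lambda_j=1$, and
\[
\U_t=\X_t/R_t,\qquad \X_t=(\lambda_j^{1/2}Z_{tj})_{j\le p},\qquad R_t=\|\X_t\|,
\]
where the $Z_{tj}$ are i.i.d.\ $N(0,1)$. Put $\tau=(\sum_j\lambda_j^2)^{1/2}$, $a_j=\lambda_j/\tau$ and $\delta=\max_ja_j$. We have $\tau^2\le\max_j\lambda_j=\delta\tau$ and $\delta^4\le\tr(\bXi^4)/\tr^2(\bXi^2)$. Hence
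\begin{equation}\label{small}
\sum_ja_j^2=1,\qquad \max_j\lambda_j\le\tau\le\delta\to0 .
\end{equation}

For a vector $\bm x=(x_{st})$ indexed by the pairs $1\le s<t\le n$, define
\[
Q(\bm x)=\sum_{h=1}^Hw_h\sum_{h<s<t\le n}x_{s-h,t-h}\,x_{st},\qquad w_h=\frac{\sqrt{2/H}}{n-h}.
\]
We evaluate $Q$ at three vectors $\K$, $\G$ and $\N$, with entries
\[
K_{st}=\frac{\U_s^\top\U_t}{\tr^{1/2}(\Om^2)},\qquad
G_{st}=\frac{\X_s^\top\X_t}{\tau}=\sum_ja_jZ_{sj}Z_{tj},\qquad
N_{st}\ \text{i.i.d.}\ N(0,1).
\]
Since $T_S/\sigma_S=Q(\K)$, the theorem follows from the three steps below.

\medskip
\noindent{\bf Step 1: $Q(\N)\cd N(0,1)$.}
Write $Q(\bm x)=\bm x^\top\A\bm x$ with $\A$ symmetric. Row $(s,t)$ of $\A$ has the entry $w_h/2$ in columns $(s-h,t-h)$ and $(s+h,t+h)$, $1\le h\le H$, when these exist, and zeros elsewhere. In particular $\tr(\A)=0$. Let $m=H^{-1}\sum_{h\le H}(n-h)^{-1}$. This average increases with $H$, so $m\le(1+\log n)/(n-1)$. The eigenvalues $\mu_k$ of $\A$ are bounded in modulus by its largest row sum. Therefore
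\begin{equation}\label{A}
2\,\tr(\A^2)=\sum_{h=1}^H\binom{n-h}2w_h^2=1-m\to1,\qquad
\max_k|\mu_k|\le\sum_{h=1}^Hw_h=\sqrt{2H}\,m\to0 .
\end{equation}
Diagonalizing $\A$ gives $Q(\N)=\sum_k\mu_k(\zeta_k^2-1)$ with $\zeta_k$ i.i.d.\ $N(0,1)$. By (\ref{A}) the variance tends to $1$ and $\sum_k\mu_k^4\to0$, so Lyapunov's theorem applies.

\medskip
\noindent{\bf Step 2: $\|Q(\K)-Q(\G)\|_2\to0$.}
Let $\bm x,\bm y$ be random vectors such that the pairs $(x_{st},y_{st})$ are identically distributed with finite fourth moments. Suppose that, for any signs $\xi_1,\dots,\xi_n\in\{\pm1\}$, the law of $(\bm x,\bm y)$ is unchanged when every $x_{st}$ and $y_{st}$ is multiplied by $\xi_s\xi_t$. We claim that
\begin{equation}\label{flip}
\|Q(\bm x)-Q(\bm y)\|_2\le\sqrt2\,\|x_{12}-y_{12}\|_4\,\big(\|x_{12}\|_4+\|y_{12}\|_4\big).
\end{equation}
Indeed, the sign change multiplies $D_{hst}=x_{s-h,t-h}x_{st}-y_{s-h,t-h}y_{st}$ by
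\[
\xi_r\,\xi_{r+h}\,\xi_{r+d}\,\xi_{r+h+d},\qquad r=s-h,\quad d=t-s,
\]
which reduces to $\xi_r\xi_{r+2h}$ if $d=h$. In either case the monomial determines $r$ and the unordered pair $\{h,d\}$, so it belongs to at most two terms. Terms with different monomials are orthogonal, because a suitable sign change reverses the sign of their product. Thus
\[
\|Q(\bm x)-Q(\bm y)\|_2^2\le2\sum_{h,s,t}w_h^2\|D_{hst}\|_2^2\le2\max_{h,s,t}\|D_{hst}\|_2^2
\]
by (\ref{A}). Now (\ref{flip}) follows from $xx'-yy'=(x-y)x'+y(x'-y')$ and the Cauchy--Schwarz inequality.

The pair $(\K,\G)$ has the required invariance, as one sees by replacing $\X_t$ with $\xi_t\X_t$. Given $\X_1$, the variable $G_{12}$ is centered normal with variance $\sum_ja_j^2Z_{1j}^2$. So $\|G_{12}\|_2=1$, and $EG_{12}^8\le(EZ_{11}^8)^2$ by Jensen's inequality. It remains to show that $\|K_{12}-G_{12}\|_4\to0$.

Let $\rho=(R_1R_2)^{-1}$. Since $R_t^2$ has mean $1$ and variance $2\tau^2\to0$, we have $\rho\cp1$. The weighted arithmetic--geometric mean inequality gives $R_1\ge\prod_j|Z_{1j}|^{\lambda_j}$. For large $n$ we have $20\max_j\lambda_j\le1$ by (\ref{small}), and then Jensen's inequality yields
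\[
ER_1^{-10}\le\prod_jE|Z_{1j}|^{-10\lambda_j}\le\prod_j\big(E|Z_{11}|^{-1/2}\big)^{20\lambda_j}=\big(E|Z_{11}|^{-1/2}\big)^{20}<\infty .
\]
So $\rho$ is bounded in $L^{10}$, and $\|\rho-1\|_8\to0$ by uniform integrability. Consequently $\|\rho G_{12}-G_{12}\|_4\to0$, and in particular $\|\rho G_{12}\|_2\to1$. Finally, $E(\U_1^\top\U_2)^2=\tr(\Om^2)$ shows that $K_{12}=\rho G_{12}/\|\rho G_{12}\|_2$. Hence $\|K_{12}-G_{12}\|_4\to0$.

\medskip
\noindent{\bf Step 3: $Ee^{iuQ(\G)}-Ee^{iuQ(\N)}\to0$ for every real $u$.}
We have $\G=\sum_ja_j\Y_j$, where the vectors $\Y_j=(Z_{sj}Z_{tj})_{s<t}$ are independent, with mean zero and identity covariance matrix. Let $\N_1,\dots,\N_p$ be independent copies of $\N$, independent of the $\Y_j$. Then $\sum_ja_j\N_j$ has the law of $\N$. Fix $j$, let $\V$ be either $\Y_j$ or $\N_j$, and set
\[
\W=\sum_{k<j}a_k\N_k+\sum_{k>j}a_k\Y_k,\qquad L=2\W^\top\A\V,
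\]
so that $Q(\W+a_j\V)=Q(\W)+a_jL+a_j^2Q(\V)$. For both choices of $\V$,
\begin{equation}\label{match}
E(L\mid\W)=0,\qquad E(L^2\mid\W)=4\|\A\W\|^2,\qquad E\{Q(\V)\mid\W\}=\tr(\A)=0 .
\end{equation}

We need two moment bounds. First, (\ref{flip}) with $(\bm x,\bm y)=(\V,\bm 0)$ gives $\|Q(\V)\|_2\le3\sqrt2$. Second, let $\bm b$ be a fixed vector. Then $\bm b^\top\N_k$ is normal, and $\bm b^\top\Y_k$ is a Gaussian quadratic form with zero trace, hence a linear combination of independent $\chi_1^2-1$ variables. So $\bm b^\top\V$ and $\bm b^\top\W$ are sums of independent centered variables $\eta$ with $E\eta^4\le15(E\eta^2)^2$. Expanding the fourth power shows that the sums satisfy the same inequality, so both have fourth moment at most $15\|\bm b\|^4$. Apply this to $\V$ given $\W$, and then to $\W$ and the rows $\bm b_l^\top$ of $\A$. With Minkowski's inequality and (\ref{A}), we get
\[
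E(L/2)^4\le15\,E\|\A\W\|^4\le15\Big(\sum_l\|\bm b_l^\top\W\|_4^2\Big)^2\le15^2\,\tr^2(\A^2)\le15^2/4 .
\]

For real $x$ and $y$, expanding first $e^{iy}$ and then $e^{ix}$ gives
\[
\big|e^{i(x+y)}-(1+ix+iy-x^2/2)\big|\le y^2/2+|xy|+|x|^3/6 .
\]
Take $x=ua_jL$ and $y=ua_j^2Q(\V)$. By (\ref{match}), the two moment bounds and $a_j\le1$,
\[
\Big|Ee^{iuQ(\W+a_j\V)}-E\Big\{e^{iuQ(\W)}\big(1-2u^2a_j^2\|\A\W\|^2\big)\Big\}\Big|\le C_ua_j^3,
\]
where $C_u$ depends only on $u$. The second expectation does not involve $\V$. So replacing $\Y_j$ by $\N_j$ changes the first by at most $2C_ua_j^3$. Making these replacements for $j=1,\dots,p$ in turn, we obtain from (\ref{small})
\[
\big|Ee^{iuQ(\G)}-Ee^{iuQ(\N)}\big|\le2C_u\sum_ja_j^3\le2C_u\delta\to0 .
\]

Steps 1 and 3 give $Q(\G)\cd N(0,1)$, and Step 2 gives the same limit for $Q(\K)=T_S/\sigma_S$. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor1}}
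The ratio $\hat\sigma_S/\sigma_S$ is the average of the $\binom n2$ variables $K_{st}^2$. Each has mean $1$, and those with disjoint index pairs are independent. The variance of the average is therefore at most $4n^{-1}EK_{12}^4$, and $EK_{12}^4$ is bounded by Step 2. Hence $\hat\sigma_S/\sigma_S\cp1$, and the result follows from Theorem \ref{th1} and Slutsky's lemma. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem[Bubeck and Ganguly(2018)]{bg}
Bubeck, S. and Ganguly, S. (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. {\it International Mathematics Research Notices}, 2018(2), 588--606.

\bibitem[Chang et al.(2026)]{chll}
Chang, J., He, J., Li, W. and Lin, C. (2026). An adaptive $L_2$-type test for high-dimensional white noise. arXiv:2609.33418.

\bibitem[Chang et al.(2017)]{cyz}
Chang, J., Yao, Q. and Zhou, W. (2017). Testing for high-dimensional white noise using maximum cross-correlations. {\it Biometrika}, 104(1), 111--127.

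\bibitem[Chatterjee(2006)]{chat}
Chatterjee, S. (2006). A generalization of the Lindeberg principle. {\it The Annals of Probability}, 34(6), 2061--2076.

\bibitem[Feng(2026)]{feng}
Feng, L. (2026). High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.

\bibitem[Feng et al.(2022)]{flm}
Feng, L., Liu, B. and Ma, Y. (2022). Testing for high-dimensional white noise. arXiv:2211.02964.

\bibitem[Hosking(1980)]{hosking}
Hosking, J. R. M. (1980). The multivariate portmanteau statistic. {\it Journal of the American Statistical Association}, 75(371), 602--608.

\bibitem[Li et al.(2019)]{llyy}
Li, Z., Lam, C., Yao, J. and Yao, Q. (2019). On testing for high-dimensional white noise. {\it The Annals of Statistics}, 47(6), 3382--3412.

\bibitem[Lindeberg(1922)]{lind}
Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. {\it Mathematische Zeitschrift}, 15, 211--225.

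\bibitem[Paindaveine and Verdebout(2016)]{pv}
Paindaveine, D. and Verdebout, T. (2016). On high-dimensional sign tests. {\it Bernoulli}, 22(3), 1745--1769.

\bibitem[Rotar'(1979)]{rotar}
Rotar', V. I. (1979). Limit theorems for polylinear forms. {\it Journal of Multivariate Analysis}, 9(4), 511--530.

\bibitem[Wang et al.(2015)]{wpl}
Wang, L., Peng, B. and Li, R. (2015). A high-dimensional nonparametric multivariate test for mean vector. {\it Journal of the American Statistical Association}, 110(512), 1658--1669.

\bibitem[Xu et al.(2014)]{xzw}
Xu, M., Zhang, D. and Wu, W. B. (2014). $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244.

\bibitem[Zhao et al.(2023)]{zcw}
Zhao, P., Chen, D. and Wang, Z. (2023). Spatial-sign based high dimensional white noises test. arXiv:2303.10641.

\bibitem[Zhao and Feng(2026)]{zf}
Zhao, P. and Feng, L. (2026). Note on high dimensional spatial-sign test for one sample problem. arXiv:2601.08736.

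\end{thebibliography}
\end{document}
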